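# A Threshold at Three Activities for the Linear Model of Exchange and Production

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Eaves [10] solved the pure exchange model with linear utilities and proposed adding production. We determine the complexity of that extension. Call a constant returns activity a *conversion* if it has one input and one output, and *compound* otherwise. For irreducible rational models without free production, and with any number of traders, goods and conversions, we prove the following.

- With one or two compound activities, computing an exact equilibrium is polynomial-time Turing equivalent to solving simple stochastic games (Theorems 3 and 4).
- With any fixed number $k\ge 3$ of compound activities, the problem is PPAD-complete. Three particular activities, the same in every instance, suffice for hardness (Theorems 1 and 5).

The first case can therefore be solved in quasipolynomial time by the preprint [21], and in polynomial time by the preprint [24]. Our proofs use neither preprint.

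The solution for two activities rests on a uniqueness theorem. An economy with strict gross substitutes and a single activity has at most one equilibrium with positive prices, however many inputs and outputs the activity has (Theorem 2).

## 2. The Model

Let $\mu$ be the set of traders and $\nu$ the set of goods. Trader $i$ has endowment $w_i$ and utility vector $u_i$, the rows of nonnegative rational matrices $W$ and $U$. There is also a finite list of *activities* $a\in\mathbb Q^\nu$, whose negative entries are inputs and whose positive entries are outputs.

Prices $p\ge0$, $p\neq0$, bundles $x_i\ge0$ and levels $y_a\ge0$ form an *equilibrium* when

(a) $x_i$ is best for $u_i$ among the nonnegative bundles costing at most $pw_i$;

(b) $\sum x_i\le\sum w_i+\sum y_a a$;

(c) $pa\le0$ for each activity, with equality if $y_a>0$.

Two assumptions are made throughout.

*Irreducibility.* The digraph on $V=\mu\cup\nu$, with an arc $j\to i$ when $w_{ij}>0$ and an arc $i\to j$ when $u_{ij}>0$, is strongly connected.

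*No free production.* If $y\ge0$ and $\sum y_a a\ge0$, then $y=0$.

By the first, every good is wanted and every trader wants something. So an equilibrium has $p>0$ and equality in (b). By the second and the theorem of the alternative, linear programming finds a vector $\pi>0$ with $\pi a\le-1$ for every activity.

Let EQ($k$) be the problem of finding an equilibrium when at most $k$ activities are compound. Equilibria can be irrational, so the answer is to be given in a real number field, specified by a primitive element.

A *game* is a finite system of equations
$$v_s=(1-\beta)\,G_s(v),\qquad 0<\beta<1,$$
with rational data, where each $G_s$ is a constant or one of the *gates*
$$\max(v_t,v_{t'}),\qquad \min(v_t,v_{t'}),\qquad \theta v_t+(1-\theta)v_{t'}+c\quad(0\le\theta\le1).$$
These are the value equations of a discounted turn-based stochastic game. The right side is a contraction. Its fixed point solves a nonsingular linear system, and so is rational of polynomial length.

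We write $e$ for a vector of ones and $\|\cdot\|$ for the largest absolute entry. A number is *moderate* if it is a positive rational computable in polynomial time from the instance. It may be exponentially large or small. The symbol $O(\cdot)$ hides a moderate factor.

We use four known facts.

**(F1)** Solving games is polynomial-time Turing equivalent to computing the values of simple stochastic games [3]. The latter problem reduces to games in which each $G_s$ is $0$, $1$, or the maximum, minimum or mean of two variables [9].

**(F2)** It is PPAD-hard to find a fixed point of a map $F:[-1,1]^2\to[-1,1]^2$ given by a circuit of rational constants, additions, rational multiples and maxima [20].

It is enough to find $t$ with $\|F(t)-t\|\le\omega$ for a suitable moderate $\omega$. Indeed, the branches taken at $t$ define a polyhedron on which $F$ is affine. The least residual there is the value of a linear program of polynomial size, so it is zero if it is small enough.

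**(F3)** Finding a point moved by at most $\gamma$, with $\gamma$ given in binary, is in PPAD for self-maps of a box that are computable in polynomial time and have moderate Lipschitz constants [11].

**(F4)** For formulas over the reals with polynomial degrees and a fixed number of variables, quantifiers can be eliminated in polynomial time. A satisfying point, if there is one, can be found in polynomial time in a number field of polynomial degree [5]. Linear programs over such a field can be solved in polynomial time [6].

## 3. Solution of the Model

Let $N=|V|$. Extend $p$ to $V$, letting $p_i$ be the cost to trader $i$ of a unit of utility. Let $A$ be the matrix whose columns $a^1,\dots,a^k$ are the compound activities. Extend $A$ and $\pi$ by zeros on the traders.

Money moves along two kinds of arcs.

- An *ownership arc* carries $w_{ij}p_j$ from good $j$ to trader $i$.
- A *choice arc* $(i,j)$ has a rate $c_{ij}>0$ and carries an amount $q_{ij}$ from $i$ to $j$. There is one with $c_{ij}=u_{ij}$ whenever $u_{ij}>0$. There is also one for each conversion that makes $c_{ij}$ units of good $i$ from one unit of good $j$. Of parallel conversions we keep the best.

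Consider the following system in $p>0$, $q\ge0$, $y\ge0$:
$$
(*)\qquad
\begin{cases}
c_{ij}p_i\le p_j,\ \text{ with equality if } q_{ij}>0,\\
pa^h\le0,\ \text{ with equality if } y_h>0,\\
\text{inflow at }j-\text{outflow at }j=p_j(Ay)_j\quad(j\in V).
\end{cases}
$$
Given a solution, let the trader or conversion belonging to the arc $(i,j)$ take $q_{ij}/p_j$ units of good $j$. The first line makes these choices optimal. The last line is the budget equation at a trader and market clearing at a good. So a solution of $(*)$ gives an equilibrium.

We smooth $(*)$ with a parameter $0<\varepsilon\le1$. Put
$$q_{ij}=(c_{ij}p_i-p_j)^+/\varepsilon,$$
and add a *leak* of $\varepsilon p_i$ from each node $i$ to each other node. Every flow from $i$ to $j$ now has the form
$$(\alpha p_i-\alpha'p_j)^+,\qquad \alpha>0,\ \alpha'\ge0. \tag{1}$$

Let $E_j(p)$ be inflow minus outflow at $j$, and put $z_j(p)=E_j(p)/p_j$. The function $E$ is homogeneous of degree one, and $\sum_jE_j(p)=pz(p)=0$. For $i\ne j$, the function $E_j$ increases in $p_i$ at rate at least $\varepsilon$.

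Let $\Delta=\{p>0: ep=1\}$. A *$\gamma$-solution* for $A$ is a pair $p\in\Delta$, $y\ge0$ with
$$\|z(p)-Ay\|\le\gamma,\qquad pA\le\gamma e .$$

**Lemma 1:** There are moderate $Y,\Omega,Q$, independent of $\varepsilon$, with the following properties for $p\in\Delta$ and $y\ge0$.

(i) If $z(p)\le Ay+e$, then $ey\le Y$.

(ii) If $\|z(p)-Ay\|\le1$, then $p\ge e/\Omega$ and all $q_{ij}\le Q$.

**Proof:** Summing over the flows $f$, each from some $i$ to some $j$, we have
$$\pi z(p)=\sum f\cdot(\pi_j/p_j-\pi_i/p_i).$$
A choice arc with positive flow has $p_j<c_{ij}p_i$ and $\pi_j>c_{ij}\pi_i$. So $\pi/p$ strictly increases along it, and its term is positive. The other flows give
$$\pi z(p)\ge-\sum_{j\in\nu}\pi_j\Big(\sum_iw_{ij}+N\Big).$$
Under the hypothesis of (i), also $\pi z(p)\le-ey+\pi e$. This proves (i).

For (ii), we now have $|E_j(p)|\le Kp_j$ with $K=\|A\|Y+1$. Split $V$ into nonempty sets $S,T$ with $P=\min_Sp\ge P'=\max_Tp$.

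Suppose $P>P'\max c_{ij}$. Then no choice arc carries money from $T$ to $S$, so the flow from $T$ to $S$ is at most $(eWe+N^2)P'$. The flow from $S$ to $T$ is therefore at most $(eWe+N^2+NK)P'$. By irreducibility, some arc from $S$ to $T$ carries at least $c_0P-P'$, where $c_0$ is the least positive entry of $W$ and $U$. So in all cases $P/P'$ is at most a moderate $\Gamma\ge1$, and we take $\Omega=N\Gamma^N$.

The choice arcs with positive flow contain no directed cycle, because $\pi/p$ increases along them. Their net inflow at each node is $O(1)$, so each carries $O(1)$. ∎

**Lemma 2:** Let $k$ be fixed. For a suitable moderate $\varepsilon$, any rational $\varepsilon^2$-solution can be turned into an exact equilibrium in polynomial time.

**Proof:** Let $(\hat p,\hat y)$ be the solution and $\hat q$ its flows. Where $\hat q_{ij}>0$, we have $0<c_{ij}\hat p_i-\hat p_j\le\varepsilon Q$. From $\hat pz(\hat p)=0$ we get $\hat pA\hat y\ge-\varepsilon^2$. Hence for each $h$, either $\hat y_h\le\varepsilon$ or $|\hat pa^h|\le(1+Y)\varepsilon$.

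So every complementary pair in $(*)$ has a member of size $O(\varepsilon)$. Require that member to vanish, and add the bounds $e/\Omega\le p\le e$ and $0\le q\le Qe$. The result is a linear system $L(y)$ in $(p,q)$. Its coefficients are affine in $y$ and do not involve $\varepsilon$. The point $(\hat p,\hat q)$ obeys the bounds and violates the rest of $L(\hat y)$ by $O(\varepsilon)$.

Consider the linear program that keeps the bounds, relaxes the other constraints of $L(y)$ by $\tau\ge0$, and minimizes $\tau$. Find an optimal vertex at $y=\hat y$, together with a basis of tight constraints. By Cramer's rule this basis defines rational functions $p(y),q(y),\tau(y)$. Since $k$ is fixed, they can be written out in polynomial time. Their degrees and lengths have polynomial bounds that depend only on the model.

Let $Z$ be the set of $y\in[0,Y]^k$ where the basis is nonsingular and feasible. By (F4), $\inf_Z\tau$ is a root of a nonzero integer polynomial of polynomial length. It is therefore zero or at least a moderate $\tau_0$, independent of the basis and of $\varepsilon$. Since $\hat y\in Z$ and $\tau(\hat y)=O(\varepsilon)$, a small moderate $\varepsilon$ forces the infimum to be zero.

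Hence some $y^*$ is a limit of points of $Z$ along which $\tau\to0$. This property has a formula with a fixed number of variables, so (F4) finds such a $y^*$. Because $p$ and $q$ are bounded, $L(y^*)$ is feasible. Solving it by (F4) solves $(*)$. ∎

Fix this $\varepsilon$ for the rest of the section. Let $C$ be the sum of the coefficients $\alpha$ over all flows (1). It is moderate.

**Theorem 1:** For fixed $k$, an equilibrium exists and EQ($k$) is in PPAD.

**Proof:** Put $d=z(p)-Ay$. On the box $[\kappa,1]^V\times[0,Y+2]^k$, send $(p,y)$ to the point of the box nearest to $(p+d,\;y+pA)$. Since $z_i\ge\varepsilon p_j/p_i-C$ for $j\neq i$, we can choose a moderate $\kappa<1/4$ so that $d_i>1$ whenever $p_i\le2\kappa$ and some $p_j\ge1/2$.

Take a point moved by at most $\gamma\le\kappa$, and say that a variable is *near* a bound if it is within $\gamma$ of it. Each coordinate of $(d,pA)$ is at most $\gamma$ unless its variable is near the upper bound. It is at least $-\gamma$ unless its variable is near the lower bound. In particular $pd=-pAy\le O(\gamma)$.

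By the choice of $\kappa$, prices cannot be near both bounds. If none is near the upper bound, then $d\le\gamma e$. If none is near the lower bound, then $d\ge-\gamma e$, and $pd\le O(\gamma)$ gives $d\le O(\gamma)e$.

In either case, for small $\gamma$, Lemma 1(i) gives $ey\le Y$. Hence $pA\le\gamma e$, so $pd\ge-Y\gamma$ and $\|d\|=O(\gamma)$. After normalizing $p$ we have an $O(\gamma)$-solution. Apply (F3) and Lemma 2. ∎

To compare two vectors $p,p'\in\Delta$, let $\tilde p$ be the largest multiple of $p'$ with $\tilde p\le p$. Put $\rho_j=\tilde p_j/p_j$ and $m=\min\rho_j$, so that $\max\rho_j=1$. Since $p'\ge\tilde p\ge mp$,
$$\|p-p'\|_1\le2(1-m). \tag{2}$$

The next theorem applies to our $E$, and also to any excess demand with strict gross substitutes.

**Theorem 2:** Let $E$, defined for $p>0$, be homogeneous of degree one with $\sum E_j=0$. Let $E_j$ be strictly increasing in $p_i$ for $i\ne j$, and put $z_j=E_j/p_j$. Let $a\ne0$ be a single activity.

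(i) There is at most one $0$-solution for $a$.

(ii) Suppose all the rates of increase are at least $\varepsilon$. If $(p,r)$ and $(p',r')$ are $\gamma$-solutions for $a$ with $r\ge r'$, then
$$\|p-p'\|_1^2\le\frac{8(r+2)\gamma}{\varepsilon\min_jp_j}.$$

**Proof:** Take two $\gamma$-solutions, and suppose first that $r>r'$. Put $s=r'/(r-r')$, and for $0<\rho\le1$ define
$$\Phi(\rho)=-(s+1)\int_\rho^1\tau^{s-1}d\tau,\qquad\Psi(\rho)=\rho^{s+1}.$$
Then $|\rho\Phi(\rho)|\le1$ and $|\Psi(\rho)|\le1$. The choice of $s$ gives
$$r'\rho\,\Phi(\rho)-r\,\Psi(\rho)=-r\rho ,$$
also when $r'=0$. Consequently
$$
\begin{aligned}
J&:=\sum_j\big[\Phi(\rho_j)E_j(\tilde p)-\Psi(\rho_j)E_j(p)\big]\\
&=\sum_jp_j\big[\rho_j\Phi(\rho_j)z_j(p')-\Psi(\rho_j)z_j(p)\big]\\
&\ge-r\,\tilde pa-2\gamma\ \ge\ -(r+2)\gamma .
\end{aligned} \tag{3}
$$

For $m<\tau<1$ let $S=\{j:\rho_j>\tau\}$, and write $E_S=\sum_{j\in S}E_j$. Since $\sum E_j=0$ and $\Psi'(\tau)=\tau\Phi'(\tau)$,
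$$J=\int_m^1\big[E_S(\tilde p)-\tau E_S(p)\big](s+1)\tau^{s-1}d\tau. \tag{4}$$

Let $\hat p=\max(\tilde p,\tau p)$, taken coordinatewise. It agrees with $\tilde p$ on $S$ and with $\tau p$ off $S$. So $E_j(\tilde p)\le E_j(\hat p)$ on $S$, and $\tau E_j(p)\le E_j(\hat p)$ off $S$. Adding these inequalities shows that the bracket in (4) is nonpositive.

Choose $i$ with $\rho_i=m$. Passing from $\tilde p$ to $\hat p$ raises coordinate $i$ by $(\tau-m)p_i$, so the bracket is in fact negative. Under the hypothesis of (ii) it is at most $-\varepsilon p_i(\tau-m)$. In that case
$$J\le-\varepsilon p_i\int_m^1(\tau-m)(s+1)\tau^s\,d\tau=-\varepsilon p_i\int_m^1(1-\tau^{s+1})\,d\tau\le-\tfrac12\varepsilon p_i(1-m)^2 .$$
With (2) and (3) this proves (ii) when $r>r'$. If $r=r'$, note that $(p,r+\eta)$ is a $(\gamma+\eta\|a\|)$-solution, and let $\eta$ decrease to zero.

For (i), let $\gamma=0$ and suppose $m<1$. If $r>r'$, then (3) gives $J\ge0$ while (4) gives $J<0$. If $r=r'$, then $z(p)=z(p')$, whereas $z_j(\tilde p)<z_j(p)$ at a node with $\rho_j=1$. So $p=p'$, and then $r=r'$. ∎

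We next clear the markets for a given production plan by solving a game. In logarithmic prices the terms of $z$ involve exponentials, which we must build from gates.

A *circuit* is an acyclic arrangement of gates. Its outputs are nondecreasing in its inputs, and adding a number to all inputs adds it to all outputs. Call a function $h$ of one variable *available at scale* $\eta>0$ if a circuit computes
$$(s,t)\mapsto t+\eta\,h(s-t).$$

Available functions are nondecreasing. A scale can be lowered by averaging the output with $t$. The functions $\max(d,0)$, $\min(d,0)$ and $\alpha d+c$ with $\alpha\ge0$ each need one gate.

If $g$ and $h$ are available at scales $\eta_g$ and $\eta_h$, then $g\circ h$ is available at scale $\eta_g\eta_h$, and the numbers of gates add. To see this, multiply the additive constants in the circuit for $g$ by $\eta_h$. That circuit then computes $t+\eta_g\eta_h\,g((s-t)/\eta_h)$. Feed it the output of the circuit for $h$ in place of $s$.

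**Lemma 3:** Given positive integers $R$ and $n$, one can construct, in time polynomial in $R+n$, a circuit and a scale for a nonnegative available function $X$ with $|X(d)-\exp d|\le2^{-n}$ on $[-R,R]$.

**Proof:** We first square a number $d=s-t\in[0,1]$. Put $s_0=s-\frac14$, $t_0=t+\frac14$, and
$$s_{l+1}=\max(s_l,t_l)-2^{-l-3},\qquad t_{l+1}=\min(s_l,t_l)+2^{-l-3}.$$
The sum $s_l+t_l$ does not change. The differences $d_l=s_l-t_l$ satisfy
$$d_0=d-\tfrac12,\qquad |d_l|=d_{l+1}+2^{-l-2},\qquad |d_l|\le2^{-l-1}.$$
Squaring and summing gives $d^2=\frac13+\sum_{l\ge0}2^{-l}d_l$, and therefore
$$t+\tfrac12d^2=\sum_{l\ge1}2^{-l}s_l-\tfrac1{12}.$$
Replacing $s_l$ by $s_M$ for $l>M$ leaves a finite convex combination. So a function within $4^{-M}$ of $d^2$ on $[0,1]$ is available at scale $\frac12$.

Now let $d\in[-R,R]$ and $2^M\ge2R$. Start with $1+(d-R)/2^M$ and apply the approximate square $M$ times, truncating to $[0,1]$ each time. Each step at most doubles the old error and adds $4^{-M}$. The result is thus within $2^{-M}$ of $(1+(d-R)/2^M)^{2^M}$, which is within $2^{-M}$ of $\exp(d-R)$. Multiply by a rational close to $\exp R$, and take $M$ to be a sufficiently large multiple of $R+n$. ∎

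**Lemma 4:** Let $b=Ay$ with $y\ge0$ rational and $ey\le Y+1$, and let $\gamma>0$ be rational. In polynomial time, with the solution of one game, one can find rational $p\in\Delta$ and $\chi$ with
$$\|z(p)-b-\chi e\|\le\gamma .$$
The coordinates of $p$ have a moderate lower bound independent of $y$ and $\gamma$.

**Proof:** Put $B=\|A\|(Y+1)$. Choose an integer $R$, of polynomial magnitude, with $\varepsilon(\exp R-1)>3C+2B$. With $X$ from Lemma 3, define
$$\zeta_j(\xi)=\sum_{\text{flows }i\to j}\max\big(\alpha X(\xi_i-\xi_j)-\alpha',0\big)+\sum_{\text{flows }j\to i}\min\big(\alpha'X(\xi_i-\xi_j)-\alpha,0\big).$$
With $\exp$ in place of $X$, this would be $z_j(\exp\xi)$.

Each term is an available function of $\xi_i-\xi_j$. Averaging the circuits of these terms, we obtain a circuit for
$$\xi\mapsto\xi+\eta(\zeta(\xi)-b),$$
with a common $\eta>0$ of polynomial length.

Arrange this circuit in $D$ layers, inserting gates $\max(v,v)$ where needed. Multiply the additive constants in layer $l$ by $(1-\beta)^{l-1}$, discount every gate by $1-\beta$, and identify the outputs with the inputs. The result is a game whose solution satisfies
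$$\xi=(1-\beta)^D\big(\xi+\eta(\zeta(\xi)-b)\big).$$
That is,
$$\zeta(\xi)-b=\delta\xi,\qquad\delta=\big((1-\beta)^{-D}-1\big)/\eta .$$

Let $\xi$ be largest at $j$ and smallest at $i$, so that $\zeta_i-b_i\le\zeta_j-b_j$. Since $X(0)\le2$, we have $\zeta_j\le2C$. If $\xi_j-\xi_i\ge R$, the leak from $j$ to $i$ gives $\zeta_i\ge\varepsilon(\exp R-1)-C$, contrary to the choice of $R$.

So all differences of coordinates of $\xi$ lie in $[-R,R]$. With $\chi=\delta\xi_j$,
$$\|z(\exp\xi)-b-\chi e\|\le\delta R+O(2^{-n}).$$
Choose $n$, and then $\beta$, to make this less than $\gamma/2$. Finally, round the normalization of $\exp(\xi-\xi_je)$ to a nearby rational point of $\Delta$. Its coordinates are at least $\exp(-R)/(2N)$, and $z$ has a moderate Lipschitz constant in that region. ∎

**Theorem 3:** EQ(2) can be solved in polynomial time with an oracle for simple stochastic games.

**Proof:** If fewer than two activities are compound, fill out $A$ with columns that dispose of a good, scaled so that $\pi a^h\le-1$. These are idle at any equilibrium. For $0\le\theta\le1$ put $a(\theta)=(1-\theta)a^1+\theta a^2$. We use two nested bisections.

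*The level.* Fix $a=a(\theta)$. We show how to find a $\gamma$-solution for $a$. For a trial value $r\in[0,Y+1]$, apply Lemma 4 to $b=ra$ with a tolerance $\gamma'\le\frac12$. Since $pz(p)=0$,
$$|\chi+r\,pa|\le\gamma'. \tag{5}$$

If $pa\le0$ at $r=0$, then $(p,0)$ is a $2\gamma'$-solution. At $r=Y+1$ we have $pa<0$, for otherwise (5) gives $z(p)\le ra+e$, contrary to Lemma 1(i).

In the remaining case, bisection yields computed triples $(r,p,\chi)$ and $(r',p',\chi')$ with
$$|r-r'|\le\gamma',\qquad pa>0\ge p'a.$$
The vector $z(p')-z(p)$ is within $O(\gamma')$ of a multiple of $e$. Take $i,j$ with $\rho_i=m$ and $\rho_j=1$. Monotonicity and homogeneity give
$$z_i(p')\ge z_i(p),\qquad z_j(p')\le z_j(p)-\varepsilon(1-m)p_i .$$
Hence $1-m=O(\gamma')$. Then (2) gives $pa=O(\gamma')$, and (5) gives $\chi=O(\gamma')$. So $(p,r)$ is a $\gamma$-solution once $\gamma'/\gamma$ is a small moderate number.

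*The mix.* For a trial value $\theta$, find a $\gamma$-solution $(p,r)$ for $a(\theta)$, with $\gamma\le 1$. Put $y=r(1-\theta,\theta)$ and $g=p(a^2-a^1)$. Then $\|z(p)-Ay\|\le\gamma$, and
$$pa^1\le\gamma-\theta g,\qquad pa^2\le\gamma+(1-\theta)g. \tag{6}$$
If $g\le0$ at $\theta=0$, or $g\ge0$ at $\theta=1$, we have a $\gamma$-solution for $A$.

Otherwise bisection yields $\theta,\theta'$ within $\gamma$ of each other, whose computed solutions have $g>0\ge g'$. Both are $O(\gamma)$-solutions for the single activity $a(\theta)$. By Lemma 1(ii) and Theorem 2(ii), their prices differ by $O(\sqrt\gamma)$. So $g=O(\sqrt\gamma)$, and (6) shows that $(p,y)$ is an $O(\sqrt\gamma)$-solution for $A$.

A moderate $\gamma$ therefore gives an $\varepsilon^2$-solution after polynomially many games of polynomial size. Lemma 2 and (F1) finish the argument. ∎

## 4. Three Examples

The first example shows why the answer cannot be required to be rational. Take
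$$W=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad U=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},\qquad a=(-1,-1,3).$$
The markets clear when
$$(1-y)p_1=p_3,\qquad(1-y)p_2=p_1,\qquad(1+3y)p_3=p_2.$$
At $y=0$ the prices would be equal and the activity profitable. So $y>0$, and $p$ is proportional to $(t,1,t^2)$, where $t=1-y$ and $3t^2=t+1$. The only equilibrium has $y=(5-\sqrt{13})/6$.

The other two examples give the lower bounds, and they share a device. Start with a *core* of traders and activities. Its goods are of three kinds:

- a numeraire $0$, whose price we normalize to $1$;
- *regulated* goods $j$, each with a band $0<\underline p_j<\overline p_j$;
- *products*, each the sole output of one activity and an input of none.

Only products are produced. For each product $c$, the core contains a *keeper*, who owns one unit of $c$ and has utility $10x_c+x_0$. He retains his unit whenever $p_c<10$.

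For each regulated good $j$, add two *dealers*. The seller owns $H$ units of $j$ and has utility $\overline p_jx_j+x_0$. The buyer owns $H'$ units of $0$ and has utility $\underline p_jx_j+x_0$.

Let $D_j$ be the value of the core's net demand for $j$, counting the inputs of the activities.

**Lemma 5:** For suitable $H,H'$, computable in polynomial time from the core, every equilibrium satisfies, for every regulated good $j$,
$$\underline p_j\le p_j\le\overline p_j,\qquad D_j<0\Rightarrow p_j=\underline p_j,\qquad D_j>0\Rightarrow p_j=\overline p_j .$$

**Proof:** Put $M=\max(1,\max_jp_j/\overline p_j)$. The price of a product is at most its cost. So the core's income is at most $KM$, where $K$ depends only on the core. Only core traders buy products, so the outlay of the activities is also at most $KM$.

If $M>1$ is attained at $j$, no dealer consumes $j$, and hence $H\overline p_jM\le2KM$. We choose $H$ large enough to exclude this. If $p_j<\underline p_j$, the buyer demands more than $H'/\underline p_j$ units of $j$. We choose $H'$ so that this exceeds the total stock.

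When $p_j>\underline p_j$, the buyer takes none of $j$ and the seller can afford at most $H$ units, so $D_j\ge0$. When $p_j<\overline p_j$, the seller retains all $H$ units, so $D_j\le0$. ∎

In both constructions below, every core trader owns something and wants something. Each product is wanted by a trader who owns the numeraire or a regulated good. The dealers and keepers then connect every node to and from good $0$, so the model is irreducible. Inputs are never produced, so there is no free production.

**Theorem 4:** Solving simple stochastic games reduces in polynomial time to EQ(1), even with no conversions and an activity with a single output.

**Proof:** Take a game of the special form in (F1), with $n$ states. Let $\varepsilon\in(0,1)$ be a new parameter, and put $B=2n/\varepsilon^2$.

For each state $s$ there are two regulated goods $s$ and $\bar s$, both with band $[1,2]$. There is one product $c$. The activity makes $B$ units of $c$ from $B$ units of good $0$ and $1-\beta$ units of every $\bar s$.

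Besides the keeper, the core has the following traders. Those in the last five rows are the *gate traders*, and $t,t'$ denote the arguments of $G_s$.

| Trader | Endowment | Utility |
|---|---|---|
| one | $B$ of good $0$ | $x_c$ |
| one | $1$ of each $s$, $\varepsilon$ of each $\bar s$ | $x_0$ |
| for each $s$ | $1-\beta$ of $\bar s$, $\beta$ of good $0$ | $x_s$ |
| $G_s$ constant | $\varepsilon(1+G_s)$ of good $0$ | $x_{\bar s}$ |
| $G_s$ a mean | $\varepsilon/2$ of each of $t,t'$ | $x_{\bar s}$ |
| $G_s$ a minimum | $\varepsilon$ of $t$ | $x_{\bar s}+x_{t'}$ |
| $G_s$ a maximum, first trader | $\varepsilon$ of $t$ | $x_{\bar s}$ |
| $G_s$ a maximum, second trader | $\varepsilon$ of $t'$ | $x_{\bar s}+x_{t'}$ |

At an equilibrium the unit cost of $c$ lies in $[1,1+\varepsilon^2]$, so the keeper retains his unit. The activity therefore runs at level $y=1/p_c\in[1-\varepsilon^2,1]$. After it takes its inputs, between $\varepsilon$ and $\varepsilon(1+\varepsilon)$ units remain of the core's endowment of $\bar s$.

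Put $v_s=p_s-1$ and $g_s=1+G_s(v)\in[1,2]$. For each type of gate, the table shows that the gate traders spend

- at most $\varepsilon g_s$ on $\bar s$ if $p_{\bar s}>g_s$;
- at least $\varepsilon g_s$ on $\bar s$ if $p_{\bar s}<g_s$.

So $p_{\bar s}>g_s$ would give $D_{\bar s}<0$, and $p_{\bar s}<g_s/(1+\varepsilon)$ would give $D_{\bar s}>0$. Lemma 5 excludes both. Hence $|p_{\bar s}-g_s|\le2\varepsilon$.

The gate traders have total income at most $4n\varepsilon$. So $D_s$ is within $4n\varepsilon$ of $(1-\beta)p_{\bar s}+\beta-p_s$. Since $(1-\beta)p_{\bar s}+\beta$ lies in $[1,2]$, Lemma 5 puts $p_s$ within $4n\varepsilon$ of it. Therefore
$$|v_s-(1-\beta)G_s(v)|\le(4n+2)\varepsilon .$$
By contraction, $v$ is within $(4n+2)\varepsilon/\beta$ of the solution of the game. For a small moderate $\varepsilon$, continued fractions recover that solution exactly. ∎

**Theorem 5:** EQ(3) is PPAD-hard. This holds with no conversions and with the following three activities. For $h=1,2,3$, activity $h$ makes one unit of a product $c_h$ from one unit of good $h$ and two units of each of the other two goods among $1,2,3$.

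**Proof:** Let $F$ and $\omega$ be as in (F2). The activities will cancel, to first order, the response of demand to the relative prices of goods $1,2,3$. A very weak signal computed by linear traders will then decide where those prices settle.

*The circuit.* Let $[\,\cdot\,]$ denote truncation to $[-1,1]$. We rewrite the circuit for $F$ with three inputs $t_1,t_2,t_3$ and steps
$$t_j=\Big[\,b_j+\sum_{i<j}b_{ji}t_i\Big],\qquad b_{ji}\ge0,\quad j=4,\dots,n. \tag{7}$$
We require two distinct steps $o(1),o(2)$ with
$$t_{o(h)}=\tfrac12\big(F_h(t_1,t_2)-t_h\big)\quad\text{whenever } (t_1,t_2)\in[-1,1]^2,\ \ t_3=-t_1-t_2. \tag{8}$$

This can be done in polynomial time. The values in the original circuit have a moderate bound, and for $|d|\le K$,
$$d^+=\tfrac K2\big(1+[2d/K-1]\big).$$
So each maximum costs one truncation, and each wire is affine in the inputs and the earlier truncations. Compute the negative of every truncation as well, using $-[d]=[-d]$. This removes negative coefficients on earlier steps. Negative coefficients on the inputs are removed by adding a multiple of $t_1+t_2+t_3$.

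*The model.* Choose a moderate $\kappa\le1$ with $\kappa\big(\sum|b_j|+\sum b_{ji}\big)\le\frac12$. Let $0<\delta\le\frac1{10}$. The factors hidden in $O(\cdot)$ below do not depend on $\delta$. Put $\delta_j=\delta$ for $j\le3$ and $\delta_j=\delta\kappa^{j-3}$ for $j>3$.

Goods $1,\dots,n$ are regulated. Good $3$ has band $[1-3\delta,1+3\delta]$, and every other $j$ has band $[1-\delta_j,1+\delta_j]$. Besides the keepers, the core has the following traders, each of whom wants a single good.

1. For $h=1,2,3$, a trader wants $c_h$. He owns $25$ units of each good in $\{1,2,3\}\setminus\{h\}$.
2. For $j\ge4$, a trader wants $j$. He owns $b_{ji}\delta_j/\delta_i$ units of each good $i$ with $1\le i<j$, and $1+\delta_jb_j-\sum_ib_{ji}\delta_j/\delta_i$ units of good $0$.
3. For $h=1,2$, a trader wants $h$. He owns $\frac12$ unit of $o(h)$ and $\frac52$ units of good $0$. Another trader wants good $3$ and owns $3$ units of good $0$.
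4. A last trader wants good $0$. His endowment brings the total held in items 2–4 to three units of each of goods $1,2,3$, and one unit of each good $j\ge4$.

The choice of $\kappa$ makes all these endowments nonnegative.

*The equilibrium.* Write $p_j=1+\delta_jt_j$. For $j\ge4$,
$$D_j=\delta_j\Big(b_j+\sum_{i<j}b_{ji}t_i-t_j\Big).$$
So Lemma 5 shows that (7) holds exactly.

Put $\xi_h=\delta t_h$ for $h\le3$, and $\sigma=\xi_1+\xi_2+\xi_3$. The unit cost of $c_h$ is $5+2\sigma-\xi_h<10$, so the keepers retain their units. Activity $h$ therefore runs at level
$$y_h=\frac{25(2+\sigma-\xi_h)}{5+2\sigma-\xi_h}=10+\sigma-3\xi_h+O(\delta^2).$$
The quantity of good $h$ used in production is
$$2(y_1+y_2+y_3)-y_h=50+3\xi_h-\sigma+O(\delta^2).$$
The core owns $53$ units of good $h$. Multiplying the difference by $p_h=1+\xi_h$ gives $-3-\sigma+O(\delta^2)$, in which the terms $3\xi_h$ have cancelled. Adding the spending in item 3, we get
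$$D_3=-\sigma+O(\delta^2),\qquad D_h=\tfrac12\delta_{o(h)}t_{o(h)}-\sigma+O(\delta^2)\quad(h=1,2).$$

If $\sigma$ exceeded the bound on the error in $D_3$, then $D_3<0$. Lemma 5 would give $t_3=-3$ and thus $\sigma<0$, a contradiction. The opposite sign is symmetric, so $\sigma=O(\delta^2)$ and $t_3=-t_1-t_2+O(\delta)$.

The steps (7) have a moderate Lipschitz constant in the inputs. Hence (8) gives
$$4D_h/\delta_{o(h)}=F_h(t_1,t_2)-t_h+O(\delta)\qquad(h=1,2).$$
Choose a moderate $\delta$ that makes the last error smaller than $\omega$.

If $F_h-t_h>\omega$, then $D_h>0$, so $t_h=1$ by Lemma 5. This is impossible because $F_h\le1$. In the same way $F_h-t_h<-\omega$ is impossible. Thus $(t_1,t_2)$ has residual at most $\omega$, and (F2) applies. ∎

## 5. Acknowledgment

The question comes from the closing comments of Eaves [10]. So does the use, in $(*)$, of money flows and the cost of utility as variables. Irreducibility is due to Gale [12]. The pure exchange case was solved in polynomial time by Jain [17] and in strongly polynomial time by Garg and Végh [15]. Irrational equilibria under fixed proportions go back to an example of Mas-Colell, reported in the journal version of [10].

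The closest work on production is of two kinds. Jain and Varadarajan [18] give convex programs for technologies with enough substitution among inputs, which excludes fixed proportions. On the side of hardness, with linear utilities, Garg and Vazirani [14] prove PPAD-completeness for separable piecewise linear technologies. Garg, Mehta, Vazirani and Yazdanbod [13] prove FIXP-hardness for Leontief technologies. In both reductions the number of firms grows with the instance.

Kehoe [19] gave an economy with four Cobb–Douglas consumers, two activities and three isolated equilibria. So Theorem 2 does not extend to two activities. A Cobb–Douglas consumer acts as several linear traders who each want one good, so Theorem 3 covers models whose equilibria form a disconnected set. The case $r'=0$ of Theorem 2(i) follows from the inequality of Arrow, Block and Hurwicz [4]. We know of no earlier statement of the general case.

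The passage from bisection to two-dimensional fixed points has a precedent in bimatrix games of low rank [1, 20]. Chen, Dai, Du and Teng [7] used large traders to confine prices. Chen, Paparas and Yannakakis [8] obtained hardness by joining linear traders to many copies of a market with upward sloping demand. The activities of Theorem 5 are a variant of Scarf's unstable economy [22], and the geometrically shrinking signals recall [16]. The folding formula for the square is used by Yarotsky [23]; in Lemma 3 we carry it out with monotone gates. For the connection between games and monotone homogeneous maps in logarithmic coordinates, see [2].

## 6. Comments

The first example shows that a method confined to rational pivots cannot return the equilibrium once a single compound activity is present. Theorem 4 shows that any replacement for it must also solve simple stochastic games.

Both lower bounds use endowments of exponentially different sizes. They concern exact equilibria, and we claim nothing about accuracy that is only inverse polynomial. The rounding in Lemma 2 is polynomial only for fixed $k$.

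The activities in Theorem 5 have three inputs each. We do not know whether three activities with two inputs and one output each are already hard.

## 7. References

[1] Adsul, B., J. Garg, R. Mehta and M. Sohoni, "Rank-1 Bimatrix Games: A Homeomorphism and a Polynomial Time Algorithm," STOC, 2011.

[2] Akian, M., S. Gaubert, J. Grand-Clément and J. Guillaud, "The Operator Approach to Entropy Games," Theory of Computing Systems, Vol. 63, 2019.

[3] Andersson, D. and P. B. Miltersen, "The Complexity of Solving Stochastic Games on Graphs," ISAAC, 2009.

[4] Arrow, K. J., H. D. Block and L. Hurwicz, "On the Stability of the Competitive Equilibrium, II," Econometrica, Vol. 27, 1959.

[5] Basu, S., R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, second edition, Springer, 2006.

[6] Beling, P. A., "Exact Algorithms for Linear Programming over Algebraic Extensions," Algorithmica, Vol. 31, 2001.

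[7] Chen, X., D. Dai, Y. Du and S.-H. Teng, "Settling the Complexity of Arrow-Debreu Equilibria in Markets with Additively Separable Utilities," FOCS, 2009.

[8] Chen, X., D. Paparas and M. Yannakakis, "The Complexity of Non-Monotone Markets," Journal of the ACM, Vol. 64, 2017.

[9] Condon, A., "The Complexity of Stochastic Games," Information and Computation, Vol. 96, 1992.

[10] Eaves, B. C., "A Finite Algorithm for the Linear Exchange Model," Cowles Foundation Discussion Paper No. 389, 1975; Journal of Mathematical Economics, Vol. 3, 1976.

[11] Etessami, K. and M. Yannakakis, "On the Complexity of Nash Equilibria and Other Fixed Points," SIAM Journal on Computing, Vol. 39, 2010.

[12] Gale, D., "The Linear Exchange Model," Journal of Mathematical Economics, Vol. 3, 1976.

[13] Garg, J., R. Mehta, V. V. Vazirani and S. Yazdanbod, "Settling the Complexity of Leontief and PLC Exchange Markets under Exact and Approximate Equilibria," STOC, 2017; see also arXiv:1411.5060.

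[14] Garg, J. and V. V. Vazirani, "On Computability of Equilibria in Markets with Production," SODA, 2014.

[15] Garg, J. and L. A. Végh, "A Strongly Polynomial Algorithm for Linear Exchange Markets," STOC, 2019.

[16] Goldschlager, L. M., R. A. Shaw and J. Staples, "The Maximum Flow Problem Is Log Space Complete for P," Theoretical Computer Science, Vol. 21, 1982.

[17] Jain, K., "A Polynomial Time Algorithm for Computing an Arrow-Debreu Market Equilibrium for Linear Utilities," SIAM Journal on Computing, Vol. 37, 2007.

[18] Jain, K. and K. Varadarajan, "Equilibria for Economies with Production: Constant-Returns Technologies and Production Planning Constraints," SODA, 2006.

[19] Kehoe, T. J., "Multiplicity of Equilibria and Comparative Statics," Quarterly Journal of Economics, Vol. 100, 1985.

[20] Mehta, R., "Constant Rank Bimatrix Games Are PPAD-hard," STOC, 2014; arXiv:1402.3350, Theorem 14.

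[21] OpenAI, "Turn-Based Stochastic Mean-Payoff Games in Deterministic Quasipolynomial Time," preprint, github.com/openai/math, October 5, 2026.

[22] Scarf, H., "Some Examples of Global Instability of the Competitive Equilibrium," International Economic Review, Vol. 1, 1960.

[23] Yarotsky, D., "Error Bounds for Approximations with Deep ReLU Networks," Neural Networks, Vol. 94, 2017.

[24] "Approximating the Values of Concurrent Stochastic Games in Polynomial Time," preprint, arXiv:2612.28612, December 2026.
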